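# Conformal Calibration without a Sufficient Sketch: The Price of a Random Gaussian Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched calibration avoids the exponential cost of importance weighting when a low-dimensional statistic is known to be sufficient for the response. We determine what can be saved when the response has no structure at all. Let the target covariates be $N(\theta,I_d)$ with $\theta\sim N(0,\tau^2I_d)$, and let the source be the average of these targets, so that weighting needs $e^{\Theta(d)}$ labels. Fix $\tau$ and the coverage tolerance, and let $\log^3d\ll\log m\ll d$. For every response kernel with continuous scores, $m$ source labels calibrate all but a fraction $m^{-1/\tau^2+o(1)}$ of the shifts. No set-valued rule has a better worst-case exponent, even if it may exceed the oracle length by any fixed factor. Consequently a random shift of size $\tau\sqrt d$, added to an arbitrary shift of size $r$ chosen independently of it, costs at most $e^{(1+o(1))r^2/2}$ labels times a quasi-polynomial factor. The upper bound extends to known transformations of the Gaussian covariates and to other known sources. The guarantee covers most shifts rather than each one, and we give no efficient algorithm.

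## 1 Introduction

Weighted conformal prediction [23] restores coverage under covariate shift by reweighting the calibration scores. It pays for the whole shift. Importance weighting needs a sample of size roughly $e^{\mathrm{KL}}$ [7], and the Kullback–Leibler divergence between target and source typically grows linearly in the dimension. Pournaderi [20] points out that much of this cost can come from directions that the response ignores, and weights instead by the likelihood ratio of a sketch $T(X)$. The resulting bias, called leakage, is controlled there either by a structural assumption or by target labels.

This leaves a basic question. Does the saving belong to structured responses only? Or is most of a high-dimensional shift irrelevant to *every* response, in a way that source labels can exploit?

**A simple example.** Let the source be $N(0,I_d)$ and the target $N(\mu a,I_d)$, with $|a|=1$ and $\mu=\tau\sqrt d$. Full weighting faces the divergence $\mu^2/2$. If the response depends on $X$ only through a known index $\langle\beta,X\rangle$ with $|\beta|=1$, the sketch along $\beta$ faces only $\mu^2\langle a,\beta\rangle^2/2$. All but about a fraction $e^{-\kappa}$ of the directions satisfy $\langle a,\beta\rangle^2\le2\kappa/d$. So an oracle who knows the index needs about $e^{\tau^2\kappa}$ labels to serve all but that fraction of the targets.

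**The danger.** A general response has no index. Its noise level may be large on a union of many thin cones, most of which contain no calibration point. It may also vary through polynomials of high degree that cannot be learned. No low-dimensional linear sketch is then sufficient, and the shifts that matter are precisely those correlated with the unknown response.

**This paper.** We show that the oracle's exponent $\tau^2\kappa$ survives, for a known Gaussian family of targets and a known source covariate law.

1. **A guarantee for every response (Theorem 4.2).** When the source is the average target, $e^{(1+\eta)\tau^2\kappa}$ labels, times a factor quasi-polynomial in $d$ for fixed $\tau$ and $\eta>0$, calibrate all but a fraction $e^{-\kappa}$ of the shifts. The only condition on the response is that scores have no ties. If $\tau^2\log m$ is small, the extra factor is nearly linear in $d$ (Proposition 4.8).
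2. **The exponent is exact (Theorems 6.1 and 6.2).** A matching lower bound holds for all set-valued rules, including those that learn their own score. For fixed $\tau$ and $\log^3d\ll\log m\ll d$, the minimax probability of failure is $m^{-1/\tau^2+o(1)}$.
3. **The model of the example (Section 5 and Theorem 6.2).** Let $\tau\le1$, $\tau^2\kappa\gg\log^3d$ and $\kappa\ll d$. The logarithm of the minimax sample size is $(1+o(1))\tau^2\kappa$ plus a term $H+O(\sqrt H)$, where $H\le\mu^4/(4d)$ pays for the change in $|X|$.

The main step is a tensorisation argument. A strong shift is a sum of weak ones, and we prove that the cost of describing a likelihood ratio multiplies over the summands. This is why the exponent is exactly linear in $\tau^2$.

**Organisation.** Section 3 sets up the problem. Section 4 gives the procedure and its guarantee, Section 5 treats the model of the example, and Section 6 gives the lower bound. The appendices prove two lemmas and the lower bound.

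## 2 Related work

The $\chi^2$ lower bounds of [13, 20] concern the worst kernel for a given target. We fix the kernel first and measure the set of targets that it can spoil. Weighting on a reduced representation is analysed in [21, 15], whose explicit gains rest on sufficiency. Aaronson, Lee and Li [1] obtain transfer for sparse hypotheses and subspace juntas. Jeong and Rothenhäusler [14] advocate random dense shifts and prove central limit theorems under small perturbations of the joint law.

Our procedure fits a model that agrees with the data on a family of tests. This is minimum-distance estimation [25], and it is the idea behind multicalibration [12] and universal adaptability [17]. Related conformal methods are in [10, 16]. Those guarantees apply to targets whose ratio lies in, or near, a prescribed class. Here the target's own ratio is far too large to be tested, and the new ingredient is the family of tests. The low-degree argument of [18] already handles a typical shift with polynomially many labels. At failure level $e^{-\kappa}$, however, it gives $d^{O(\kappa)}$ labels, which misses the oracle exponent by a factor of order $\log d$.

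Several known ideas enter the proof. Decompositions into Gaussian translates appear in [8, 9], there in transport distance. Our description cost is a form of the index of resolvability [5], and we bound it by Maurey's sampling method [19]. Reconstructing a matrix from a few of its rows is familiar from [3]. Proposition 4.8 uses an information bound in the style of [24].

## 3 Background

### 3.1 Notation and standard facts

Write $\gamma_t=N(0,tI_d)$, and write $Qg=\int g\,dQ$. The letter $G$ denotes a standard Gaussian vector. The constant $C$ is universal unless stated otherwise, and $C_\eta$ depends only on $\eta$. We use the following facts.

- **(F1)** For the closed $r$-neighbourhood $A^r$ of $A$, $\gamma_t(A^r)\ge\Phi\big(\Phi^{-1}(\gamma_t(A))+r/\sqrt t\big)$ [6].
- **(F2)** Let $(U,V)$ have i.i.d. centred bivariate Gaussian coordinate pairs with correlation $\rho$. The operator $f\mapsto\mathbb E[f(U)\mid V]$ multiplies Hermite components of degree $j$ by $\rho^j$. It is a contraction from $L^{1+\rho^2(k-1)}$ to $L^k$ for $k\ge1$. Moreover $I(J;V)\le\rho^2I(J;U)$ whenever $J\to U\to V$ is a Markov chain. These are Nelson's hypercontractivity and the entropy decay given by the logarithmic Sobolev inequality; see [11].
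- **(F3)** If $\nu(A)\le\nu'(A^r)+\epsilon$ for all closed $A$, some coupling of $\nu$ and $\nu'$ puts the two points within distance $r$ with probability at least $1-\epsilon$ [22].
- **(F4)** If $|u|\le a\sqrt t$, then under $N(u,tI)$ the log-likelihood ratio against $\gamma_t$ exceeds $a^2/2+a\sqrt{2h}$ with probability at most $e^{-h}$. Also $\|N(u,I)-N(u',I)\|_1\le|u-u'|$.

### 3.2 Setting

Fix $\tau>0$ and let $\Pi=\gamma_{\tau^2}$ be the law of the shift. A known Markov kernel $\Psi$ maps a latent vector $W\in\mathbb R^d$ to a covariate in a standard Borel space $\mathcal X$. The targets and their average are
$$Q_\theta=N(\theta,I_d)\Psi,\qquad \bar Q=\int Q_\theta\,d\Pi(\theta)=\gamma_{1+\tau^2}\Psi .$$
The main case is $\Psi=\mathrm{id}$. Coordinatewise thresholding gives product shifts of binary covariates. Adding an independent vector gives translates of any law with a Gaussian component.

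We observe $m$ i.i.d. pairs from $P\otimes K$, where the response kernel $K$ is unknown and is shared by all targets. A score $S(x,y)$ is fixed. The coverage of a threshold $q$ is $\mathrm{Cov}_\theta(q)=(Q_\theta\otimes K)\{S\le q\}$.

**Assumption 1 (Known source).** The law $P$ is known, and $\bar Q(\cdot\cap D)\le BP$ for a known set $D$ and a constant $B\ge1$. Write $v\le B$ for the density of $\bar Q(\cdot\cap D)$ with respect to $P$.

**Assumption 2 (No ties).** The score has a continuous law under $P\otimes K$.

In the *pooled case* $P=\bar Q$ we take $D=\mathcal X$ and $B=1$. With $\Psi=\mathrm{id}$, the mean of $\mathrm{KL}(Q_\theta\|P)$ is then $\frac d2\log(1+\tau^2)$.

## 4 Calibration on a dictionary of sketches

### 4.1 Definition

A *test* is a function $\phi:\mathcal X\to[0,1]$, which can be read as a randomised one-bit sketch. The procedure takes a countable family of tests and tolerances $e(\phi)$ that are bounded away from zero. Put $n=\lfloor m/2\rfloor$.

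**Procedure.**

1. Sort the first $n$ scores as $S_{(1)}<\dots<S_{(n)}$ and set $S_{(n+1)}=\infty$. The *rank* $R\in\{0,\dots,n\}$ of a new score is the number of these below it.
2. The *probes* are the $3(n+1)$ functions $\cos\frac{2\pi kj}{n+1}$, $\sin\frac{2\pi kj}{n+1}$ and $\mathbf 1\{j\le k\}$ of $j$, for $0\le k\le n$. For a kernel $p$ from $\mathcal X$ to ranks and a probe $\chi$, write $p\chi(x)=\sum_jp(j|x)\chi(j)$.
3. Using the next $n$ pairs, choose a kernel $\hat p$ such that, for all tests and probes,
$$\Big|\frac1n\sum_{i=n+1}^{2n}v(X_i)\phi(X_i)\chi(R_i)-\bar Q[\mathbf 1_D\,\phi\;\hat p\chi]\Big|\le e(\phi).\tag{1}$$
4. Given a target, let $\hat\jmath$ be the $(1-\alpha)$-quantile of the rank distribution $\int\hat p(\cdot|x)\,dQ_\theta(x)$. Return the threshold $\hat q_\theta=S_{(\hat\jmath+1)}$.

For measurability, take $\hat p$ to be the first feasible member of a fixed countable $L^1(\bar Q)$-dense family of kernels, with any default if none is feasible.

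Let $p$ be the true rank kernel. Define
$$g_\chi=\mathbf 1_D(\hat p\chi-p\chi),\qquad f_j=\mathbf 1_D\,p(j|\cdot),\qquad \mathrm{err}(\theta)=|\mathrm{Cov}_\theta(\hat q_\theta)-(1-\alpha)|,$$
and write $g_k$ for $g_\chi$ with $\chi=\mathbf 1\{\cdot\le k\}$.

**Lemma 4.1.** Under Assumptions 1 and 2:

(i) $\mathrm{err}(\theta)\le\max_k|Q_\theta g_k|+\max_jQ_\theta f_j+2Q_\theta(D^c)$.

(ii) If $p$ satisfies (1) with halved tolerances, then $|\bar Q[\phi g_\chi]|\le2e(\phi)$ for all $\phi$ and $\chi$.

(iii) Fix $\phi$, $\chi$, $x>0$ and $\zeta\in(0,\frac12]$. With probability at least $1-2e^{-x}$, the left side of (1) evaluated at $p$ is at most $\frac\zeta2\bar Q\phi+\frac{2Bx}{\zeta n}$.

(iv) With probability at least $1-\delta/2$, $\max_j\bar Qf_j\le a_n:=B\log(2(n+1)/\delta)/n$.

*Proof.* (i) The fitted and true distribution functions of the rank differ by at most $\max_k|Q_\theta g_k|+Q_\theta(D^c)$. The coverage is the true one evaluated at $\hat\jmath$. Compare the two at $\hat\jmath$ and at $\hat\jmath-1$, and bound the true mass of $\hat\jmath$ by $Q_\theta f_{\hat\jmath}+Q_\theta(D^c)$.

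(ii) By density a feasible $\hat p$ exists, and both $p$ and $\hat p$ satisfy (1).

(iii) Condition on the first $n$ pairs. The summands are bounded by $B$ and have second moment at most $B\,\bar Q\phi$. Apply Bernstein's inequality and $\sqrt{2ab}\le\zeta a/2+b/\zeta$.

(iv) The source mass of each rank is a uniform spacing, which exceeds $y$ with probability $(1-y)^n$. ∎

### 4.2 Main result

**Theorem 4.2 (Almost every shift can be calibrated, for every response).** Let Assumption 1 hold, and let $\eta\in(0,1]$, $\kappa\ge0$, $\varepsilon,\delta\in(0,\frac12)$ and $m\ge4$. Put $\Lambda=\log\big(2d\log(m/\delta)/\varepsilon\big)$, and suppose that
$$\log m\ \ge\ \log B+(1+\eta)\tau^2\kappa+C_\eta(1+\tau^4)\Lambda^3.\tag{2}$$
There is a family of tests and tolerances, independent of $K$, with the following property. For every kernel $K$ satisfying Assumption 2, with probability at least $1-\delta$ over the sample,
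$$\Pi\{\theta:\ \mathrm{err}(\theta)>\varepsilon+2Q_\theta(D^c)\}\le e^{-\kappa}.$$

The proof is in Section 4.4. The target enters the procedure only in step 4. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\varepsilon^{-2}\log(1/\delta))$ unlabelled target covariates can replace knowledge of $\theta$, at an extra error $\varepsilon$ and an extra failure probability $\delta$.

**Corollary 4.3 (Only the systematic part is paid for).** In the pooled case, let (2) hold with
$$\tau^2\kappa=\tfrac12\big(r+\tau\sqrt{2\log(1/\delta)}\big)^2 .$$
On the event of Theorem 4.2, every $u$ with $|u|\le r$ satisfies $\mathbb P_{\xi\sim\Pi}\{\mathrm{err}(u+\xi)>\varepsilon\}\le2\delta$.

*Proof.* By (F4), the density of $u+\xi$ with respect to $\Pi$ exceeds $\delta e^\kappa$ with probability at most $\delta$. The exceptional set has $\Pi$-measure at most $e^{-\kappa}$. ∎

The vector $u$ is unknown to the procedure, and it may be chosen after inspecting the kernel and the sample.

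### 4.3 Why few sketches suffice

Suppose the fitted kernel were wrong, with the same sign, on a set of shifts of measure at least $e^{-\kappa}$. It would then be wrong for the *mixture* of those targets. So it is enough to test all mixtures whose mixing law is at most $e^\kappa\Pi$. There are very many of them, and we need a short description of their level sets.

**Definition 4.4.** A *dictionary* on a probability space $(\Omega,\gamma)$ is a countable family of measurable sets containing $\varnothing$, together with lengths $\ell$. These satisfy $\ell(\varnothing)=0$, $\ell(E)\ge1$ otherwise, and $\sum_{E\ne\varnothing}e^{-\ell(E)}\le1$. The *cost* of a set $A$, and of a function $w\ge0$, is
$$\mathsf c_M(A)=\min_E\Big\{\gamma(A\triangle E)+\frac{\ell(E)}M\Big\},\qquad \mathsf c_M(w)=\int_0^\infty\mathsf c_M(\{w>\lambda\})\,d\lambda .$$

The cost is nonincreasing in $M$. It is positively homogeneous and $1$-Lipschitz in $L^1(\gamma)$ as a function of $w$, and $\mathsf c_M(w)\le\gamma w$.

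Let $\mathcal W(t,\kappa)$ be the class of functions $w(y)=\mathbb EF(y+G)$ with $0\le F\le e^\kappa$ and $\gamma_tw=1$. Put $s=t/(1+t)$. If $\theta\sim\gamma_t$, then $\theta$ given $\theta+G=x$ has law $N(sx,sI)$. Setting $\frac{d\nu}{d\gamma_t}(\theta)=F(\theta/\sqrt s)$ therefore gives
$$w(\sqrt s\,x)=\frac{d(\nu*\gamma_1)}{d\gamma_{1+t}}(x).\tag{3}$$
This identifies $\mathcal W(t,\kappa)$ with the likelihood ratios of the mixtures over probability measures $\nu\le e^\kappa\gamma_t$.

**Theorem 4.5 (A short dictionary).** Let $\eta\in(0,1]$, $\kappa\ge0$ and $\zeta\in(0,\frac12]$. There are an integer $L$, a dictionary on $\big((\mathbb R^d)^L,\gamma_{\tau^2/L}^{\otimes L}\big)$ and a number $M$ with
$$\log M\le(1+\eta)\tau^2\kappa+C_\eta(1+\tau^4)\log^3(2d/\zeta)$$
such that $\tilde w(y_1,\dots,y_L):=w(y_1+\dots+y_L)$ satisfies $\mathsf c_M(\tilde w)\le\zeta$ for every $w\in\mathcal W(\tau^2,\kappa)$.

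The proof combines two lemmas, proved in Appendices A and B. In the first, the coefficient of $\kappa\log(2d)$ is of *second* order in $t$. That is what makes it profitable to cut the shift into pieces.

**Lemma 4.6 (One weak piece).** Let $0<t\le1$, $\kappa\ge0$, $h\ge1$ and $\eta\in(0,\frac14]$. There are a dictionary on $(\mathbb R^d,\gamma_t)$ and $M_1\ge3$ such that $\mathsf c_{M_1}(w)\le Ce^{-h}$ for all $w\in\mathcal W(t,\kappa)$, and
$$\log(M_1\log M_1)\le(1+C\eta)\,t\kappa+C_\eta(t^2\kappa+h)\log(2d).$$

**Lemma 4.7 (Costs multiply).** Take dictionaries on two probability spaces $(\Omega_1,\nu_1)$ and $(\Omega_2,\nu_2)$, and numbers $M_1,M_2\ge3$. Put $M=M_1M_2\log M_2$. There is a dictionary on the product such that every measurable $A$, with sections $A^y\subseteq\Omega_1$ and $A_x\subseteq\Omega_2$, satisfies
$$\mathsf c_M(A)\le C\sigma(A),\qquad \sigma(A):=\int\mathsf c_{M_1}(A^y)\,d\nu_2(y)+\int\mathsf c_{M_2}(A_x)\,d\nu_1(x).$$

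*Proof of Theorem 4.5.* We may assume $\eta\le\frac14$. Let $t=\tau^2/L\le1$, and take the dictionary of Lemma 4.6 for $\mathcal W(t,\kappa+h)$.

Freeze all coordinates of $\tilde w$ but one, and let $z$ be their sum. The resulting slice $y\mapsto w(z+y)$ has $\gamma_t$-mass $c(z)$, and $\mathbb E\,c(z)=1$. If $c(z)\ge e^{-h}$, the slice divided by $c(z)$ lies in $\mathcal W(t,\kappa+h)$, so the slice costs at most $Ce^{-h}c(z)$. Otherwise it costs at most $c(z)<e^{-h}$. Its mean cost is therefore at most $Ce^{-h}$.

Apply Lemma 4.7 $L-1$ times and integrate over the level $\lambda$. With $M=(M_1\log M_1)^L$ this gives $\mathsf c_M(\tilde w)\le C^LLe^{-h}$. That is at most $\zeta$ for $h=C'L+\log(1/\zeta)$ with a universal $C'$. Moreover
$$\log M\le(1+C\eta)\tau^2\kappa+C_\eta\frac{\tau^4\kappa\log(2d)}L+C_\eta Lh\log(2d).$$
Choose $L=\lceil C'_\eta\tau^2\log(2d)\rceil$, with $C'_\eta$ so large that $t\le1$ and the middle term is at most $\eta\tau^2\kappa$. The last term is then at most $C_\eta(1+\tau^4)\log^3(2d/\zeta)$. Rescale $\eta$. ∎

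### 4.4 Proof of Theorem 4.2

Put $\omega=4+2\log(n+1)$, $\zeta=\varepsilon/(12\omega)$ and $\kappa'=\kappa+\log(8/\zeta)$. Take the dictionary of Theorem 4.5 for $(\eta,\kappa',\zeta)$, and write $\gamma$ for its reference measure.

*The tests.* Let $y\sim\gamma$, let $W=(y_1+\dots+y_L)/\sqrt s$ with $s=\tau^2/(1+\tau^2)$, and let $X\sim\Psi(W,\cdot)$. Then $X\sim\bar Q$. For each nonempty dictionary set $E$, define
$$\phi_E(x)=\mathbb P(y\in E\mid X=x),\qquad e(\phi_E)=\zeta\gamma(E)+\ell(E)/M .$$
Since $\log(2d/\zeta)\le C\Lambda$, condition (2) implies $n\ge8BM\zeta^{-1}\log(12(n+1)/\delta)$. Apply Lemma 4.1(iii) with $x=\ell(E)+\log(12(n+1)/\delta)$, and take a union bound over sets and probes. The hypothesis of Lemma 4.1(ii) then holds with probability at least $1-\delta/2$. We work on this event and on that of Lemma 4.1(iv).

*Step 1: one probe.* Let $\tilde g(y)=\mathbb E[g_\chi(X)\mid y]$, so that $|\tilde g|\le2$. For dictionary sets,
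$$\Big|\int_E\tilde g\,d\gamma\Big|=|\bar Q[\phi_Eg_\chi]|\le2\zeta\gamma(E)+2\ell(E)/M .$$
Hence $|\int_A\tilde g\,d\gamma|\le2\zeta\gamma(A)+3\mathsf c_M(A)$ for every measurable $A$.

Let $\nu\le e^{\kappa'}\Pi$ be a probability measure, and let $w$ correspond to it through (3). Integrating the last bound over the level sets of $\tilde w$ gives
$$\Big|\int Q_\theta g_\chi\,d\nu(\theta)\Big|=\Big|\int\tilde g\,\tilde w\,d\gamma\Big|\le2\zeta+3\mathsf c_M(\tilde w)\le5\zeta .$$
If $\{\theta:Q_\theta g_\chi>5\zeta\}$ had measure at least $e^{-\kappa'}$, conditioning $\Pi$ on it would contradict this. The same holds for the opposite sign, so
$$\Pi\{|Q_\theta g_\chi|>5\zeta\}\le2e^{-\kappa'}.\tag{4}$$

*Step 2: all thresholds.* A union bound over ranks would lose in the exponent, so we use the Erdős–Turán device. On $\mathbb Z_{n+1}$, the $l$-th Fourier coefficient of an interval is at most $1$ in modulus for $l=0$. Otherwise it is at most $1/(2\min\{l,n+1-l\})$. These bounds do not depend on the interval. So there are fixed weights $\omega_\chi\ge0$ on the trigonometric probes, with sum at most $\omega$, such that
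$$\max_k|Q_\theta g_k|\le\sum_\chi\omega_\chi|Q_\theta g_\chi|\le5\zeta\omega+2\sum_\chi\omega_\chi\mathbf 1\{|Q_\theta g_\chi|>5\zeta\}.$$
By (4) and Markov's inequality, the last term exceeds $\zeta\omega$ on a set of measure at most $4e^{-\kappa'}/\zeta=e^{-\kappa}/2$. Off that set, $\max_k|Q_\theta g_k|\le\varepsilon/2$.

*Step 3: no rank is heavy.* The vectors $\theta$ and $\theta+G$ have squared correlation $s$. Since $0\le f_j\le1$, (F2) gives, for $k>1$,
$$\int(Q_\theta f_j)^k\,d\Pi\le(\bar Qf_j)^{k/(1+s(k-1))}=(\bar Qf_j)^{1+(k-1)/(1+\tau^2k)} .$$
Take $k=1+(1+\tau^2)/(\eta\tau^2)$, so that $(1+\tau^2k)/(k-1)=(1+\eta)\tau^2$. Summing over $j$ and using $\sum_j\bar Qf_j\le1$,
$$\Pi\{\max_jQ_\theta f_j>\varepsilon/2\}\le(2/\varepsilon)^k\,a_n^{1/((1+\eta)\tau^2)} .$$
As $\tau^2k\le2(1+\tau^2)/\eta$, condition (2) makes this at most $e^{-\kappa}/2$. Lemma 4.1(i) completes the proof. ∎

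### 4.5 Weak shifts

When $\tau$ is small, translates alone serve as tests. The overhead becomes nearly linear in $d$, and the systematic part of the shift may even depend on the random part.

**Proposition 4.8.** Let Assumptions 1 and 2 hold, let $\varepsilon,\delta\in(0,\frac12)$ and $r\ge0$, and put $B_0=\exp\big(r^2/2+r\sqrt{2\log(1/\varepsilon)}\big)$. Suppose that
$$m\ge CBB_0\,\varepsilon^{-2}\big(d\log(2+r/\varepsilon)+\log(m/\delta)\big).$$
For suitable tests independent of $K$, with probability at least $1-\delta$,
$$\mathbb E_{\xi\sim\Pi}\sup_{|u|\le r}\big[\mathrm{err}(\xi+u)-2Q_{\xi+u}(D^c)\big]\le C\big(\varepsilon+\tau\sqrt{\log m}\big).$$

*Proof.* Let $\mathcal U$ be an $\varepsilon$-net of the ball of radius $r$, of size at most $(1+2r/\varepsilon)^d$. Let $k_u$ be the density of $N(u,(1+\tau^2)I)$ with respect to $\gamma_{1+\tau^2}$, and put $\bar Q_u=N(u,(1+\tau^2)I)\Psi$. For $u\in\mathcal U$, use the test $\phi_u=\mathbb E[\min\{k_u(W)/B_0,1\}\mid X]$ with tolerance $2\varepsilon/B_0$.

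By Lemma 4.1(ii)–(iv) and (F4), with probability at least $1-\delta$ we have $\bar Q_ug\le5\varepsilon$ for all $u\in\mathcal U$ and all $g\in\mathcal H:=\{\pm g_k,f_j\}$. These functions are bounded by $1$.

Let $(u,g)\in\mathcal U\times\mathcal H$ maximise $Q_{\xi+u}g$, as a function of $\xi$. Split the noise as $G_1+G_2$, with independent parts of variance $\frac12$, and put $Z=u+G_1$ and $V=\xi+G_2$. Then $I(Z,g;\xi)\le r^2+\log|\mathcal H|$. By (F2), $I(Z,g;V)$ is at most $2\tau^2$ times this bound.

If $V$ is replaced by an independent copy, the mean of $(\Psi g)(Z+V)$ becomes $\mathbb E\,\bar Q_ug\le5\varepsilon$. Pinsker's inequality therefore gives
$$\mathbb E\,Q_{\xi+u}g\le5\varepsilon+2\tau\sqrt{r^2+\log|\mathcal H|}.$$
Conclude with $r^2\le2\log m$, (F4) and Lemma 4.1(i). ∎

## 5 The Gaussian mean-shift model

We return to the example. Here $\Psi=\mathrm{id}$, $P=\gamma_1$ and $\theta=\mu a$, where $\mu=\tau\sqrt d$, $\tau\le1$ and $a$ is uniform on the sphere. The source is no longer the average target, because every shift increases $|X|$. Put
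$$H=\mathrm{KL}(\gamma_{1+\tau^2}\|\gamma_1)=\frac d2\big(\tau^2-\log(1+\tau^2)\big),\qquad\text{so that}\qquad\frac{\mu^4}{8d}\le H\le\frac{\mu^4}{4d}.$$

**Corollary 5.1.** Fix $\varepsilon\in(0,\frac12)$ and $\eta\in(0,1]$, and let $1\le\kappa\le d$. Suppose that
$$\log m\ge H+C\sqrt H+(1+\eta)\tau^2\kappa+C\log^3(2d),$$
where $C$ depends only on $\varepsilon$ and $\eta$. There is a randomised threshold rule whose coverage error, for every kernel satisfying Assumption 2, exceeds $\varepsilon$ with probability at most $e^{-\kappa}$. The probability is over $a$, the sample and the randomisation.

*Proof.* Discard surplus observations, so that $\log m=O(d)$. Choose $z$ with $e^{-z^2/2}=\varepsilon/8$, and let $D=\{|x|\le\sqrt{\mu^2+d}+1+z\}$. On $D$,
$$\log\frac{d\bar Q}{dP}(x)=\frac{\tau^2|x|^2}{2(1+\tau^2)}-\frac d2\log(1+\tau^2)\le H+C\tau^2\sqrt d .$$
Run the procedure with accuracy $\varepsilon/4$ at $\theta'=(\mu+\varepsilon\tau U/4)a$, where $U$ is uniform on $[0,1]$. Gaussian concentration gives $Q_{\theta'}(D^c)\le\varepsilon/8$. By (F4), passing from $\theta'$ to $\theta$ changes the coverage of the returned threshold by at most $\varepsilon/4$.

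The $\chi_d$ density is bounded below on $[\sqrt d,\sqrt d+1]$ by a universal constant. So the law of $\theta'$ has density at most $C$ with respect to $\Pi$. Apply Theorem 4.2 with $\kappa+\log(2C)$ in place of $\kappa$ and with $\delta=e^{-\kappa}/2$. ∎

When $\kappa\gg\mu^2$ and $\tau^2\kappa\gg\log^3d$, the term $\tau^2\kappa$ dominates. To first order in the exponent, an arbitrary response then costs no more than the known single index of the introduction.

## 6 The exponent is unavoidable for all set-valued rules

Let $\Psi=\mathrm{id}$. A *rule* maps the $m$ labelled pairs, the shift $\theta$ and independent randomness to prediction sets $\widehat C(x)\subseteq\mathbb R$. It may learn its own score.

Fix $0<\varepsilon<\min\{\alpha,1-\alpha\}$ and $\Gamma\ge1$. Let $q_\theta$ be the target $(1-\alpha+\varepsilon)$-quantile of $|Y|$. The rule *succeeds* if both of the following hold:

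- its target coverage is at least $1-\alpha-\varepsilon$;
- the mean Lebesgue measure of $\widehat C(X)$ under $Q_\theta$ is at most $2\Gamma q_\theta$.

A threshold for the score $|y|$ with coverage error below $\varepsilon$ succeeds, already for $\Gamma=1$.

**Theorem 6.1 (Lower bound).** There are $c,z>0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Let $d\ge2$, let $P$ be any source, and let the law of $\theta$ be rotation invariant with $\mathbb P(|\theta|\ge\mu)=\pi_0$ for some $\mu>0$. Put $D=\{|x|\ge\sqrt{\mu^2+d}-1-z\}$. Take any $m'\ge\max\{1,mP(D)\}$ for which
$$\rho:=\sqrt{\Big(1+\frac d{\mu^2}\Big)\frac{2\log(m'/c)}d}+\frac{2z}\mu<1 .$$
For every rule there is a kernel, with $Y$ given $X$ uniform on a symmetric interval, under which
$$\mathbb P(\text{failure})\ge\frac{\pi_0\,m'}{4ed}\,(1-\rho^2)^{d/2}.$$

**Idea of the construction.** Scatter about $m'$ random cones, each so thin that it usually contains no sample point, and make the noise large on them. A shift aligned with an unobserved cone needs very long sets, and nothing in the data reveals this. The proof is in Appendix C.

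**Upper and lower bounds together.** Let $\mathsf F(m)$ be the infimum over rules of the largest failure probability over kernels for which $|Y|$ has a continuous source law. The probability is over the sample, the shift and the randomisation.

**Theorem 6.2 (The price of a random shift).** Fix $\alpha,\varepsilon,\Gamma$ as above, and let $d\to\infty$.

(a) In the pooled case, with $\tau$ fixed and $\log^3d\ll\log m\ll d$,
$$\mathsf F(m)=m^{-1/\tau^2+o(1)} .$$

(b) In the model of Section 5, let $\tau^2\kappa\gg\log^3d$ and $\kappa\ll d$. The least $m^*$ with $\mathsf F(m^*)\le e^{-\kappa}$ satisfies
$$\log m^*=(1+o(1))\,\tau^2\kappa+H+O(\sqrt H).$$

*Proof.* (a) For the upper bound, use Theorem 4.2 with accuracy $\varepsilon/2$, $\kappa=\log m/((1+2\eta)\tau^2)$ and $\delta=e^{-\kappa}$. Here $\Lambda=O(\log d)$, and $\eta$ is arbitrary.

For the lower bound, use Theorem 6.1 with $\mu=\tau\sqrt d$ and $m'=m$. Then $\pi_0\to\frac12$, $\rho\to0$ and $d\rho^2/2=(1+o(1))(1+\tau^{-2})\log m$.

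(b) The upper bound is Corollary 5.1. For the lower bound, Chernoff's inequality gives $\log\gamma_1\{|x|^2\ge yd\}\le-\frac d2(y-1-\log y)$ for $y\ge1$. The function $y-1-\log y$ has slope at most $\tau^2$ on $[1,1+\tau^2]$. Hence $\log P(D)\le-H+C\sqrt H$, with $C$ depending on $\alpha$ and $\varepsilon$.

Suppose $\log m\le H-C\sqrt H+(1-\eta)\tau^2\kappa$ for a fixed $\eta\in(0,1)$. We may then take $\log m'=(1-\eta)\tau^2\kappa$. This gives $\rho\to0$ and $d\rho^2/2=(1+o(1))(1-\eta)(1+\tau^2)\kappa$. So $\log\mathsf F(m)\ge-(1-\eta+o(1))\kappa$, which exceeds $-\kappa$ for large $d$. ∎

## 7 Discussion and open problems

**What replaces sufficiency.** For these Gaussian families, the cost of a shift is governed by how atypical it is for the response, rather than by its size. The exceptional set depends on the kernel, and we provide no certificate that a particular target avoids it. The guarantee is relevant when the shift is generated largely independently of the response mechanism, as in Corollary 4.3.

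**Open problems.** First, the dictionary is built nonconstructively, and the exponent attainable in polynomial time is unknown. Second, the overhead $\exp(O(\log^3d))$ for fixed $\tau$ is probably not optimal. Third, we assume that the source covariate law and the family of targets are known. Fourth, $\tau^2=s/(1-s)$, where $s$ is the strong data-processing constant of the channel $\theta\to X$. The same expression governs the generation of common randomness [2]. We conjecture that it gives the exponent for general product shifts with strictly positive finite channels.

## Appendix A. Proof of Lemma 4.6

By (3), it suffices to describe the density of $\nu*\gamma_1$ with respect to $\gamma_{1+t}$, for probability measures $\nu\le e^\kappa\gamma_t$. Put $\epsilon=e^{-h}$. All approximations are in $L^1$.

*Step 1: transport.* Let $r=\sqrt{2t}\,(\sqrt{\kappa+h}+\sqrt h)$. If $\nu(A)\ge\epsilon$, then $\gamma_t(A)\ge e^{-\kappa-h}\ge\Phi(-\sqrt{2(\kappa+h)})$, and (F1) gives $\gamma_t(A^r)\ge1-\epsilon$. Thus $\nu(A)\le\gamma_t(A^r)+\epsilon$ for every closed $A$. By (F3) we can couple $\theta\sim\nu$ and $\xi\sim\gamma_t$ so that $|\theta-\xi|\le r$ with probability at least $1-\epsilon$.

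Let $\mathcal U$ be an $\epsilon$-net of the ball of radius $r$, of size at most $(1+2r/\epsilon)^d$. Let $u\in\mathcal U$ be nearest to $\theta-\xi$. By (F4), $\nu*\gamma_1$ is within $C\epsilon$ of the law of $u+\xi+G$, where $G$ is independent of $(u,\xi)$.

*Step 2: decoupling.* Write $G=G_1+G_2+G_3$, with independent parts of variances $1-2\eta$, $\eta$ and $\eta$. Put $Z=u+G_1$ and $V=\xi+G_2$. Let $k_u$ be the density of $N(u,(1-2\eta)I)$ with respect to $\gamma_{1-2\eta}$, and let $\bar k$ be its average over the law of $u$.

We have $\mathbb P(\bar k(Z)<\epsilon)\le\epsilon$ and $\mathbb Ek_u(Z)\le e^{2r^2}$. So, outside an event of probability $2\epsilon$,
$$k_u(Z)/\bar k(Z)\le e^{\kappa_1},\qquad\kappa_1:=2r^2+2h .$$
Restrict to the event on which this holds. The pair $(Z,\xi)$ then has a density $a(z,\xi)\le e^{\kappa_1}$ with respect to $\mathcal L(Z)\otimes\gamma_t$, and $\int a(z,\cdot)\,d\gamma_t\le1$.

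Accordingly, $(Z,V)$ has density $b(z,\cdot)=\mathbb E[a(z,\xi)\mid V=\cdot\,]$ with respect to $\mathcal L(Z)\otimes\gamma_{t+\eta}$. By (F2) with $\rho^2=t/(t+\eta)$,
$$\|b(z,\cdot)\|_2\le\|a(z,\cdot)\|_{1+\rho^2}\le e^{\kappa_1t/\eta}.$$
Discarding the region where $b>A_0:=e^{2\kappa_1t/\eta+h}$ therefore loses mass at most $\epsilon$. Hence the law of $Z+V$ is within $3\epsilon$ of a measure dominated by $A_0\,\mathcal L(Z)*\gamma_{t+\eta}$. That measure has the form
$$\sum_uc_u\;f\cdot N\big(u,(1+t-\eta)I\big),\qquad0\le f\le A_0,$$
where $(c_u)$ is the law of $u$.

*Step 3: smoothing.* Now add $G_3$. The $u$-th term becomes $f_u(\cdot-u)\,N(u,(1+t)I)$. Here $f_u$ takes values in $[0,A_0]$ and is obtained from $f(u+\cdot)$ by the operator in (F2), with $\rho^2=1-\eta/(1+t)\le1-\eta/2$.

Put $J=\lceil4(h+\log A_0)/\eta\rceil$. The Hermite components of $f_u$ above degree $J$ have $L^2(\gamma_{1+t})$-norm at most $A_0e^{-\eta J/4}\le\epsilon$. The polynomials of degree at most $J$ form a space of dimension at most $(2d)^J$. Take an $\epsilon$-net of its ball of radius $A_0$, and clip the members to $[0,A_0]$. This gives a fixed family $\mathcal F$, with $\log|\mathcal F|\le(2d)^J\log(3A_0/\epsilon)$, that approximates every $f_u$ within $2\epsilon$.

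Let $k'_u$ be the density of $N(u,(1+t)I)$ with respect to $\gamma_{1+t}$, and put $\log B_0=r^2/2+r\sqrt{2(h+\log A_0)}$. By (F4), truncating $k'_u$ at $B_0$ costs at most $A_0\cdot\epsilon/A_0$. So the density of $\nu*\gamma_1$ is within $C\epsilon$ of the convex hull of the fixed family
$$\mathcal A=\big\{f(\cdot-u)\min\{k'_u,B_0\}:\ f\in\mathcal F,\ u\in\mathcal U\big\}.$$
Its members are bounded by $B_1:=A_0B_0$.

Since $t\le1$, we have $r^2/2\le(1+\eta)t\kappa+C_\eta h$ and $J+\log A_0\le C_\eta(t^2\kappa+h)$. Also
$$r\sqrt{2(h+\log A_0)}\le\frac{\eta r^2}2+\frac{h+\log A_0}\eta,\qquad\log\log(1+2r/\epsilon)\le h+\eta r^2+\frac1\eta .$$
With $\ell_0=\log(3|\mathcal A|)$, it follows that
$$\log(B_1\ell_0)\le(1+C\eta)t\kappa+C_\eta(t^2\kappa+h)\log(2d).\tag{5}$$

*Step 4: from mixtures to sets.* Put $N=\lceil\epsilon^{-2}\rceil$. The dictionary consists of the sets $\{a_1+\dots+a_j\ge NB_1\}$ with $j\ge0$ and $a_i\in\mathcal A$. Such a set receives length $j\ell_0$, using its shortest representation, and the empty set has length $0$. The Kraft sum is at most $\sum_{j\ge1}3^{-j}<1$.

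Let $w$ lie in the convex hull of $\mathcal A$, and let $\lambda\in[\epsilon,B_1]$. Draw a Poisson number of i.i.d. members of $\mathcal A$ with mean function $w$, the Poisson mean being $NB_1/\lambda$. Fix $x$, and put $y=w(x)/\lambda$ and $\Sigma=\sum_ia_i(x)/B_1$. By convexity, $\mathbb Ee^{b\Sigma}\le\exp(Ny(e^b-1))$ for all real $b$. Taking $b=-\log y$ shows that the random set disagrees with $\{w>\lambda\}$ at $x$ with probability at most $(ye^{1-y})^N$.

Integrating this bound over all $\lambda>0$ gives
$$w(x)\,\frac{e^N(N-2)!}{N^{N-1}}\le\frac{4w(x)}{\sqrt N}.$$
The expected length at level $\lambda$ is at most $NB_1\ell_0/\lambda$. Levels below $\epsilon$ contribute at most $\epsilon$ to the cost, and levels above $B_1$ contribute nothing. With $M_1=NB_1\ell_0\,\epsilon^{-1}\log(B_1/\epsilon)$, we obtain $\mathsf c_{M_1}(w)\le2\epsilon+4\epsilon\,\gamma_{1+t}w$.

The Lipschitz property of the cost now gives the bound $C\epsilon$ for every density in our class. The bound on $M_1$ follows from (5) and $\log x\le\eta x+C_\eta$. ∎

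## Appendix B. Proof of Lemma 4.7

Write $\nu=\nu_1\otimes\nu_2$ and $n=\lceil M_2\rceil$. Draw $y_1,\dots,y_n$ independently from $\nu_2$, with empirical measure $\hat\nu$. Call the sample *good* if all members $F,F'$ of the second dictionary satisfy
$$\nu_2(F\triangle F')\le2\hat\nu(F\triangle F')+8\big(\ell(F)+\ell(F')\big)/n.\tag{6}$$
For any set $T$, $\mathbb Ee^{-n\hat\nu(T)}\le e^{-n\nu_2(T)/2}$. So a pair of distinct members violates (6) with probability at most $e^{-4(\ell(F)+\ell(F'))}\le e^{-3}e^{-\ell(F)-\ell(F')}$. Summing over pairs, the sample is good with probability at least $1-2e^{-3}>0.9$.

*Decoding.* Take a list $E_1,\dots,E_n$ of members of the first dictionary. For $x\in\Omega_1$, let
$$e_x(F)=\#\{i:\mathbf 1_F(y_i)\ne\mathbf 1_{E_i}(x)\},$$
and let $\hat F_x$ be the first minimiser of $e_x(F)+\ell(F)$. The list decodes to the measurable set $\hat A=\{(x,y):y\in\hat F_x\}$. A list of empty sets decodes to $\varnothing$.

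Put $\beta=1+\log(2n)$. The sum of $\exp(-\beta\sum_i\ell(E_i))$ over all lists is at most $(1+\frac1{2n})^n\le2$. Hence at most $2e^{\beta k}$ lists have total length at most $k$.

*Encoding.* Given $A$, let $E^y$ and $F_x$ be the first minimisers in $\mathsf c_{M_1}(A^y)$ and $\mathsf c_{M_2}(A_x)$. Use the list $E_i=E^{y_i}$. On a good sample, (6) and the choice of $\hat F_x$ give
$$\nu_2(\hat F_x\triangle F_x)\le\frac{16}n\big(e_x(F_x)+\ell(F_x)\big).$$
By the triangle inequality,
$$\frac1n\,\mathbb E\int e_x(F_x)\,d\nu_1\le\int\nu_1(E^y\triangle A^y)\,d\nu_2+\int\nu_2(F_x\triangle A_x)\,d\nu_1 .$$
So on good samples $\nu(\hat A\triangle A)$ is bounded by a random variable of mean at most $17\sigma(A)$. Also $\mathbb E\sum_i\ell(E_i)\le nM_1\sigma(A)$. Put $\sigma_0=1/(5nM_1)$. By Markov's inequality, with probability at least $\frac12$,
$$\nu(\hat A\triangle A)\le85\,\sigma(A)\qquad\text{and}\qquad\sum_i\ell(E_i)\le\sigma(A)/\sigma_0.\tag{7}$$

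*Removing the randomness.* For $k\ge1$, consider any finite family of sets with $\sigma\le k\sigma_0$ whose mutual distances exceed $170k\sigma_0$. Some sample satisfies (7) for at least half of them, and those sets must have distinct lists. So the family has at most $4e^{\beta k}$ members. Let $\mathcal N_k$ be a maximal such family.

The dictionary consists of $\varnothing$ and the members of all the $\mathcal N_k$. A member of $\mathcal N_k$ has length $k(\beta+3)$, with the smallest length used in case of repetition. The Kraft sum is at most $\sum_k4e^{-3k}<1$.

If $\sigma(A)<\sigma_0$, the list in (7) consists of empty sets, so $\mathsf c_M(A)\le\nu(A)\le85\sigma(A)$. Otherwise take $k=\lceil\sigma(A)/\sigma_0\rceil\le2\sigma(A)/\sigma_0$. By maximality,
$$\mathsf c_M(A)\le170k\sigma_0+k(\beta+3)/M\le C\sigma(A),$$
because $(\beta+3)/M\le C\sigma_0$. ∎

## Appendix C. Proof of Theorem 6.1

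*Construction.* Put $c=(\alpha-\varepsilon)/4$ and $c_1=(1-\alpha-\varepsilon)/3$, and choose $z$ with $3e^{-z^2/2}=c_1$. Let $\varsigma(b)$ be the normalised area of the cap $\{\beta\in S^{d-1}:\beta_1\ge b\}$. For $0<b<1$,
$$\frac1{2d}(1-b^2)^{d/2}\le\varsigma(b)\le e^{-db^2/2}.$$
The upper bound is standard [4]. The lower bound follows by comparing the cap with its base.

Choose $b$ with $\varsigma(b)=c/m'$, so that $b^2\le2\log(m'/c)/d$. Define the cones
$$C_\beta=\{x\in D:\langle x,\beta\rangle>b|x|\}.$$
For a finite set $\Xi$ of directions, let $K_\Xi$ make $Y$ uniform on $[-\Gamma/c_1,\Gamma/c_1]$ when $x\in\bigcup_{\beta\in\Xi}C_\beta$, and uniform on $[-1,1]$ otherwise. Let $\Xi$ be a uniform Poisson process on the sphere with mean size $m'$, independent of $\theta$. It suffices to bound the failure probability averaged over $\Xi$.

*Aligned cones.* Condition on $|\theta|\ge\mu$, and call $\beta$ *aligned* if $\langle\beta,\theta\rangle\ge\rho|\theta|$. For an aligned $\beta$ and $X\sim Q_\theta$, Gaussian concentration and $\operatorname{Var}|X|\le1$ show that, with probability at least $1-c_1$,
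$$\langle X,\beta\rangle\ge\rho|\theta|-z,\qquad\sqrt{|\theta|^2+d}-1-z\le|X|\le\sqrt{|\theta|^2+d}+z .$$
Since $\rho|\theta|\ge b\sqrt{|\theta|^2+d}+2z$, it follows that $Q_\theta(C_\beta)\ge1-c_1$.

The number of aligned points of $\Xi$ is Poisson with mean $\lambda=m'\varsigma(\rho)\le1$. It takes each of the values $0$ and $1$ with probability at least $\lambda/e$. Let $\Xi'$ be the non-aligned part of $\Xi$, and let $\beta$ be a uniform aligned direction, conditionally independent of $\Xi'$ given $\theta$. The averaged conditional failure probability is at least $\lambda/e$ times the sum of the failure probabilities under $K_{\Xi'}$ and under $K_{\Xi'\cup\{\beta\}}$.

*Indistinguishability.* Couple the samples under these two kernels, using the same covariates, uniform variables and randomisation. They coincide unless some $X_i$ lies in $C_\beta$. After averaging over $\theta$, the direction $\beta$ is uniform and independent of the covariates. So this event has probability at most $mP(D)\varsigma(b)\le\frac14$.

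The target mass of the cones in $\Xi'$ has mean at most $m'\varsigma(b)=c$. It therefore exceeds $\alpha-\varepsilon$ with probability at most $\frac14$.

*Separation.* With probability at least $\frac12$, neither event occurs. The rule then returns the same sets under both kernels, and $q_\theta\le1$ under $K_{\Xi'}$. If the rule succeeds under $K_{\Xi'}$, its mean length is at most $2\Gamma$. Its coverage under $K_{\Xi'\cup\{\beta\}}$ is then at most
$$Q_\theta(C_\beta^c)+\frac{2\Gamma}{2\Gamma/c_1}\le2c_1<1-\alpha-\varepsilon .$$
So it fails under at least one of the two kernels. The averaged failure probability is at least $\pi_0\lambda/(2e)$, and the lower bound on $\varsigma(\rho)$ gives the claim. ∎
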